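\documentclass[onecolumn,final]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Qsf}{\mathsf{Q}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xv}{\boldsymbol{x}}
\newcommand{\yv}{\boldsymbol{y}}
\newcommand{\uv}{\boldsymbol{u}}
\newcommand{\Xv}{\boldsymbol{X}}
\newcommand{\Yv}{\boldsymbol{Y}}
\newcommand{\Zv}{\boldsymbol{Z}}
\newcommand{\Nv}{\boldsymbol{N}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Tc}{\mathcal{T}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{Mismatched Decoding: Second-Order Converses and Counterexamples to the Normal Approximation}
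\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the second-order performance of the best codebook for a given
maximum-metric decoder. For discrete memoryless channels with positive transition
probabilities, positive capacity and a unique capacity-achieving input, it is shown that a
positive metric attains the second-order rate of maximum-likelihood decoding if and only if
it is equivalent to the likelihood on the support of that input. It follows that a metric
can lose nothing in capacity and still admit no normal approximation; two unequal binary
symmetric channels in parallel with Hamming decoding are an example. For parallel Gaussian
channels with a weighted Euclidean metric, including nearest-neighbor decoding with unequal
noise levels, the dispersion (defined in the limit of small error probability) is determined
to within a factor of two. Finally, for each $\alpha\in(\frac12,1)$, a cost-constrained
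memoryless channel with infinite alphabets and a capacity-achieving metric are given for
which, at small fixed error probabilities, the second-order term is of order $n^{\alpha}$ up
to a logarithmic factor. All converses hold for arbitrary codebooks.
\end{abstract}

\section{Introduction}

When the decoding rule of a communication system is fixed in advance, only the codebook is
left to design \cite{CN,Merhav,Monograph}. Scarlett, Martinez and Guill\'en i F\`abregas
\cite{Source} analyzed random codebooks in this setting, and obtained achievable
second-order rates of the same Gaussian form as those which are optimal under
maximum-likelihood (ML) decoding \cite{Strassen,PPV,Hayashi}. This leaves open whether the
best codebook obeys an expansion of that form.

Although the mismatch capacity is unknown in general, the question can be tested, because
some metrics achieve the matched capacity without being equivalent to the likelihood. The
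standard example, due to Lapidoth \cite{Lapidoth}, is a pair of binary symmetric channels
(BSCs) decoded by total Hamming distance. In this paper, we show that the answer is
negative. Mismatch can increase the dispersion, remove the Gaussian dependence on the error
probability, and change the order of the second-order term, all without reducing the
capacity.

\subsection{System Setup}

A message $J$, uniform on $\{1,\dots,M\}$, is sent over $n$ uses of a memoryless channel
$W(y|x)$ as the codeword $\Xv=\xv^{(J)}$. Given a metric $q(x,y)\ge0$, we write $g=\log q$.
The decoder outputs an index $j$ maximizing
\begin{equation}
 g^n(\xv^{(j)},\Yv)\triangleq\sum_{i=1}^n g(x^{(j)}_i,Y_i),
\end{equation}
with ties broken uniformly. Deleting codewords never increases the error probabilities of
those that remain.

Let $M^*(n,\epsilon)$ be the largest size of a codebook whose average error probability
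under this decoder is at most $\epsilon$. With $C$ denoting the \emph{matched} capacity, we
define the backoff
\begin{equation}
 B(n,\epsilon)\triangleq nC-\log M^*(n,\epsilon)
\end{equation}
and the quantities
\begin{equation}
 \underline{S}\triangleq\liminf_{\epsilon\to0}\liminf_{n\to\infty}
   \frac{B(n,\epsilon)}{\sqrt n\,\Qsf^{-1}(\epsilon)},\qquad
 \overline{S}\triangleq\limsup_{\epsilon\to0}\limsup_{n\to\infty}
   \frac{B(n,\epsilon)}{\sqrt n\,\Qsf^{-1}(\epsilon)}.
\end{equation}
When the metric achieves $C$, the squares of $\underline{S}$ and $\overline{S}$ are the
lower and upper dispersions in the sense of \cite{PPV}.

\subsection{Notation}

Logarithms are natural, and $\Qsf(\cdot)$ is the standard Gaussian tail function, so that
$\Qsf^{-1}(\epsilon)/\sqrt{2\log(1/\epsilon)}\to1$ as $\epsilon\to0$. A discrete memoryless
channel (DMC) with alphabets $\Xc$ and $\Yc$ is treated as a matrix with rows $W_x$, and
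$PW$ is the output distribution induced by $P$. The composition of a codeword is its
empirical distribution. Statements about sequences of codes apply along any increasing
sequence of block lengths. The letters $A$ and $c$ denote positive constants which may
differ between results.

\subsection{Overview of Earlier Results}

The second-order results of \cite{Source} concern i.i.d., constant-composition and
cost-constrained random coding. Scarlett, Tan and Durisi \cite{STD} found the exact
second-order rates of Gaussian ensembles under nearest-neighbor decoding. Such ensembles can
be suboptimal even to first order, since product and superposition codes may do better
\cite{Lapidoth,Multiuser,SomekhAch}.

Converses for arbitrary codebooks have concerned capacity and error exponents. Balakirsky's
claimed converse for binary inputs \cite{Balakirsky} was refuted in \cite{Counter}, and its
flawed steps were recently located by Scarlett \cite{Diagnosing}. Single-letter upper bounds
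were given by Asadi Kangarshahi and Guill\'en i F\`abregas \cite{KG} and by Somekh-Baruch
\cite{Multicast,Genie}. The closest work to ours is \cite{Genie}, which exploits the
symmetry between codewords that an auxiliary output cannot distinguish. We are not aware of
an earlier second-order converse which separates a capacity-achieving metric from ML
decoding.

The classical way to bound the error probability from below is to find one perturbed channel
whose capacity lies below the rate. Our converses instead use the fact that a single
codebook must withstand \emph{several} perturbations of the channel.

\subsection{Contributions}

After giving some non-asymptotic bounds in Section \ref{sec:bounds}, we prove the following.
\begin{enumerate}
 \item In Section \ref{sec:dmc}, we consider DMCs with positive entries, positive capacity
 and a unique optimal input. We characterize the positive metrics which attain the matched
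 second-order rate. Every other positive metric loses $\Omega(\sqrt n)$ nats at every error
 probability. As a consequence, Lapidoth's example has no normal approximation.
 \item In Section \ref{sec:gauss}, we give single-letter bounds on the dispersion of
 parallel Gaussian channels with weighted Euclidean decoding. The bounds differ by a factor
 of at most two, and they meet as the weights become widely separated.
 \item In Section \ref{sec:order}, we find the backoff of the power-constrained white
 Gaussian noise channel with arbitrary weights and small $\epsilon$, to within a factor
 $O(\log n)$. This yields memoryless channels with infinite alphabets whose backoff is
 $n^{\alpha+o(1)}$, for any $\alpha\in(\frac12,1)$.
\end{enumerate}

\section{Non-Asymptotic Bounds} \label{sec:bounds}

We begin with a sharpening of Fano's inequality. Bounds of the form \eqref{eq:equiv} are
known \cite{PV}; a proof is included because we need the dependence on $\delta$.

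\begin{lem} \label{lem:conc}
Let $n\ge4$, and consider a codebook with maximal error probability at most
$\delta\le\frac14$ in one of two cases: (i) the channel is a DMC with entries at least
$\omega>0$, and $q>0$; (ii) $\Yv=\Xv+\Nv$ with $\Nv$ standard Gaussian of any dimension, and
every codeword satisfies $\|\xv\|^2\le\omega n$. Then
\begin{equation}
 H(J|\Yv)\le A\big(\sqrt{n\delta}+\log n\big), \label{eq:equiv}
\end{equation}
and in case (i) we also have
\begin{equation}
 \EE\Big[\max_j g^n(\xv^{(j)},\Yv)-g^n(\Xv,\Yv)\Big]\le A\sqrt n. \label{eq:gap}
\end{equation}
The constant $A$ depends only on $\omega$ and, in case (i), on $q$ and the alphabets.
\end{lem}
\begin{IEEEproof}
See Appendix \ref{app:conc}.
\end{IEEEproof}

We will transfer error probabilities between channels as follows. Suppose that
$\log\frac{d\PP'}{d\PP}$ has mean $m$ and variance $v$ under $\PP'$. For any event $\Ec$ and
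$\lambda>m$, Chebyshev's inequality gives
\begin{equation}
 \PP'[\Ec]\le e^{\lambda}\PP[\Ec]+\frac{v}{(\lambda-m)^2}. \label{eq:change}
\end{equation}

Our achievability results use a multilayer form of superposition coding
\cite{Multiuser,SomekhAch}. The analysis is modeled on the first-moment bound for Derrida's
generalized random energy model \cite{Derrida}.

\begin{prop} \label{prop:tree}
Let a channel consist of $d$ independent components, with independent inputs $X_k\sim Q_k$
and corresponding information densities $\imath_k$. Let the decoder maximize
$\sum_k w_k\imath_k(x_k,y_k)$, where $w_1\ge\dots\ge w_d>0$. Fix real numbers
$R_1,\dots,R_d,\lambda$ and a set $\Dc$ with $\mu\triangleq\PP[\Xv\in\Dc]>0$. If
\begin{equation}
 \PP\Big[\sum_{k\ge j}w_k\big(\imath_k(X_k,Y_k)-R_k\big)\le w_j\lambda
   \text{ for some }j\,\Big|\,\Xv\in\Dc\Big]+d^2e^{-\lambda}\le\frac{\epsilon}{2},
 \label{eq:tree}
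\end{equation}
then $\Dc$ contains a codebook of size at least $\frac{\mu}{2}e^{\sum_kR_k}$ with maximal
error probability at most $\epsilon$.
\end{prop}
\begin{IEEEproof}
Grow a random tree of depth $d$ in which each node at depth $k-1$ has a Poisson number of
children with mean $e^{R_k}$, labeled independently according to $Q_k$. The labels on the
path to a leaf form its codeword. By the Mecke formula \cite[Ch.~4]{LastPenrose}, the
expected number of leaves having a given property is $e^{\sum_kR_k}$ times the probability
that a distinguished leaf has it. The path to this leaf has labels $\Xv$, and each of its
internal nodes has an additional independent family of descendants, generated as above.

Transmit the distinguished codeword, and fix $j\le k$. The expected number of nodes at depth
$k$ whose paths first differ from the distinguished path at depth $j$ is
$\exp(\sum_{l=j}^kR_l)$. Their labels $\bar X_j,\dots,\bar X_k$ are independent of $\Yv$,
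and $\EE[e^{\imath_l(\bar X_l,y)}]\le1$. By Markov's inequality and a union bound over
$(j,k)$, with probability at least $1-d^2e^{-\lambda}$ all such nodes satisfy
$\sum_{l=j}^k(\imath_l(\bar X_l,Y_l)-R_l)\le\lambda$. In that case, setting $w_{d+1}=0$,
every leaf which first differs at depth $j$ satisfies
\begin{equation}
 \sum_{l\ge j}w_l\big(\imath_l(\bar X_l,Y_l)-R_l\big)
 =\sum_{k\ge j}(w_k-w_{k+1})\sum_{l=j}^k\big(\imath_l(\bar X_l,Y_l)-R_l\big)\le w_j\lambda.
\end{equation}
The left-hand side of \eqref{eq:tree} therefore bounds the error probability given
$\Xv\in\Dc$. Hence, with probability at least $\mu/2$, the distinguished codeword lies in
$\Dc$ and has error probability at most $\epsilon$ given the tree. Some tree thus has at
least $\frac{\mu}{2}e^{\sum_kR_k}$ such leaves, and we delete its other leaves.
\end{IEEEproof}

We will write $R_k=\EE[\imath_k(X_k,Y_k)]-r_k$ and specify the margins
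$\rho_j\triangleq\sum_{k\ge j}w_kr_k$. With the convention $1/w_0=0$, the total loss of rate
is then
\begin{equation}
 \sum_{k=1}^d r_k=\sum_{j=1}^d\rho_j\Big(\frac1{w_j}-\frac1{w_{j-1}}\Big). \label{eq:abel}
\end{equation}

\section{Discrete Memoryless Channels} \label{sec:dmc}

\subsection{Main Result}

Throughout this section, we assume that
\begin{equation}
 W(y|x)>0\text{ and }q(x,y)>0\text{ for all }(x,y),\quad C>0,\quad
 \text{and the optimal input }Q\text{ is unique.} \label{eq:assume}
\end{equation}
Let $\Xc_0$ be the support of $Q$, and define $P_Y=QW$,
$\imath(x,y)=\log\frac{W(y|x)}{P_Y(y)}$ and $D_x=D(W_x\|P_Y)$. Recall that $D_x\le C$, with
equality on $\Xc_0$. The matched dispersion $V=\var_{Q\times W}[\imath(X,Y)]$ is positive,
since $V=0$ would give $W_x=e^CP_Y$ on $\Xc_0$.

We say that $q$ is \emph{equivalent to the likelihood} if there exist $s>0$, $a(\cdot)$ and
$b(\cdot)$ such that
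\begin{equation}
 \log W(y|x)=s\,g(x,y)+a(x)+b(y)\qquad\text{for all }(x,y)\in\Xc_0\times\Yc. \label{eq:ML}
\end{equation}
This condition is not necessary for achieving the capacity \cite{Lapidoth}. The following
theorem shows that it is exactly what is needed at second order.

\begin{thm} \label{thm:dmc}
Consider a DMC and a metric satisfying \eqref{eq:assume}.
\begin{enumerate}
 \item If $q$ is equivalent to the likelihood, then
 $B(n,\epsilon)=\sqrt{nV}\,\Qsf^{-1}(\epsilon)+O(\log n)$ for all $\epsilon\in(0,1)$.
 \item Otherwise, $\underline{S}>\sqrt V$, and for all $\epsilon\in(0,1)$ we have
 \begin{equation}
  \liminf_{n\to\infty}\frac{B(n,\epsilon)}{\sqrt n}>\sqrt V\,\Qsf^{-1}(\epsilon).
  \label{eq:strict}
 \end{equation}
\end{enumerate}
\end{thm}

\subsection{A Converse for Three Nearby Channels}

Write $\langle f\rangle=\sum_{x,y}Q(x)f(x,y)$. In this subsection, we suppose that on
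$\Xc_0\times\Yc$ the function $g$ is not of the form
\begin{equation}
 g(x,y)=\lambda\,\imath(x,y)+a(x)+b(y),\qquad\lambda\in\RR. \label{eq:span}
\end{equation}
Projecting $g$ orthogonally to these functions and rescaling, we obtain $\Delta(x,y)$ such
that
\begin{equation}
 \sum_y\Delta(x,y)=0,\qquad\sum_xQ(x)\Delta(x,y)=0,\qquad
 \langle\Delta\imath\rangle=0,\qquad\langle\Delta g\rangle=1. \label{eq:Delta}
\end{equation}
The rows $\{W_x\}_{x\in\Xc_0}$ are linearly independent, since a linear relation would
produce a second optimal input. Multiplying $\Delta$ by a right inverse of this submatrix,
we find a $|\Yc|\times|\Yc|$ matrix $G$ with zero row sums such that $\Delta=WG$ on $\Xc_0$.
We extend $\Delta$ to all of $\Xc$ by this formula.

Let $\Theta(x,y)=-W(y|x)(\imath(x,y)-D_x)$ and $F=\langle\Delta^2/W\rangle$. Then
\begin{equation}
 \langle\Theta\imath\rangle=-V,\qquad\langle\Theta^2/W\rangle=V,\qquad
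 \langle\Theta\Delta/W\rangle=0. \label{eq:Theta}
\end{equation}
For fixed $(u,t)$ and large $n$, define the channel
\begin{equation}
 W_{u,t}\triangleq W+\frac{u\Theta+t\Delta}{\sqrt n}.
\end{equation}
The parameter $u$ lowers the mean of the information density, whereas $t$ leaves it
unchanged and moves the mean of the metric. Tolerating both signs of $t$ nevertheless has a
cost linear in $t$.

\begin{prop} \label{prop:three}
Suppose that \eqref{eq:assume} holds and $g$ is not of the form \eqref{eq:span}. There exist
$c,A'>0$, depending only on $(W,q)$, with the following property. For any $u\in\RR$ and
$t>0$, every sequence of codes with maximal error probability at most $\frac14$ on each of
$W_{u,0}$, $W_{u,t}$ and $W_{u,-t}$ satisfies
\begin{equation}
 \log M\le nC-\sqrt n\,(uV+ct-A')+o(\sqrt n).
\end{equation}
\end{prop}
\begin{IEEEproof}
See Appendix \ref{app:three}.
\end{IEEEproof}

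The idea is that if the code were larger, then its outputs under $W_{u,t}$ and $W_{u,-t}$
could be coupled so as to nearly agree. The codeword sent over the first channel would then
have a higher metric, at the second output, than the codeword which produced that output.
Coupling two channels with equal output marginals was also the strategy of
\cite{Balakirsky}, and it fails in general \cite{Diagnosing}. It works here because the code
is within $O(\sqrt n)$ nats of the matched capacity, which makes its output nearly i.i.d.

\subsection{Proof of Theorem \ref{thm:dmc}}

For any $s\ge0$ and $a(\cdot)$, it is shown in \cite[Thm.~5]{Source} that
\begin{equation}
 \log M^*(n,\epsilon)\ge n\EE[\imath_{s,a}]
 -\sqrt{n\EE\big[\var[\imath_{s,a}|X]\big]}\,\Qsf^{-1}(\epsilon)+O(\log n),
\end{equation}
where $\imath_{s,a}(x,y)=\log\frac{q(x,y)^se^{a(x)}}{\sum_{\bar x}Q(\bar x)q(\bar x,y)^se^{a(\bar x)}}$
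and $(X,Y)\sim Q\times W$. Under \eqref{eq:ML}, we have $\imath_{s,a}=\imath$ on
$\Xc_0\times\Yc$. Together with the converse for ML decoding \cite{Strassen,PPV}, this
proves the first part.

For the second part, we need only consider sequences of codes with
$\log M\ge nC-O(\sqrt n)$.

\subsubsection{Compositions}
Let $\Ec$ be the error event. For any distribution $P'$ on $\Yc^n$ and any $\gamma$, we have
\begin{equation}
 \sum_j\PP\Big[\Ec^c,\ \log\frac{W^n(\Yv|\xv^{(j)})}{P'(\Yv)}\le\gamma\,\Big|\,J=j\Big]
 \le e^{\gamma}. \label{eq:count}
\end{equation}
Take $P'=(PW)^n$ and $\gamma=n(I(P,W)+\zeta)$ with $\zeta>0$. By Chebyshev's inequality, the
success probabilities of the $M_P$ codewords of composition $P$ sum to at most
$e^{\gamma}+M_P\,O(1/(n\zeta^2))$. Since $Q$ is the unique maximizer of $I(\cdot,W)$, there
is a sequence $\delta_n\to0$ such that the codewords with compositions farther than
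$\delta_n$ from $Q$ contribute $o(1)$ to $\PP[\Ec^c]$. We call the other codewords
\emph{regular}.

\subsubsection{A Degenerate Case}
Suppose that $g$ has the form \eqref{eq:span}. Since \eqref{eq:ML} fails, $\lambda\le0$.
Group the regular codewords by their composition and by the positions and values of their
symbols outside $\Xc_0$. There are $e^{o(n)}$ groups. Within a group, the decoder either
treats all codewords equally or prefers the least likely ones. At each $\yv$, the likelihood
of its choice is thus on average at most the mean likelihood in the group, so the success
probabilities in a group sum to at most one. Hence $\PP[\Ec^c]\to0$. This shows that
$B(n,\epsilon)/\sqrt n\to\infty$, and both claims follow. From now on, we may assume that
Proposition \ref{prop:three} applies.

\subsubsection{Fixed Error Probability}
Let $z=\Qsf^{-1}(\epsilon)$. If \eqref{eq:strict} fails, then some sequence of codes has
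$\PP[\Ec]\le\epsilon$ and $\log M\ge nC-\sqrt{nV}z-o(\sqrt n)$. Define the event
\begin{equation}
 \Tc\triangleq\Big\{\sum_{i}\imath(X_i,Y_i)>\log M-\log n\Big\}.
\end{equation}
By \eqref{eq:count}, $\PP[\Ec^c\cap\Tc^c]\le1/n$, and thus
\begin{equation}
 1-\epsilon\le\frac1M\sum_{j\text{ regular}}
 \big(\PP[\Tc|J=j]-\PP[\Tc\cap\Ec|J=j]\big)+o(1).
\end{equation}
For a regular codeword, the sum defining $\Tc$ has mean at most $nC$ and variance
$n(V+o(1))$. The Berry--Esseen theorem gives $\PP[\Tc|J=j]\le1-\epsilon+o(1)$ uniformly. By
Markov's inequality, all but $o(M)$ of the codewords are therefore regular and satisfy
\begin{equation}
 \PP[\Tc|J=j]=1-\epsilon+o(1),\qquad\PP[\Tc\cap\Ec|J=j]=o(1) \label{eq:tight}
\end{equation}
uniformly.

Now send these codewords over $W_{u,t}$, with $u=(z-1)/\sqrt V$ and any fixed $t\in\RR$. The
likelihood ratio of $W_{u,t}^n$ to $W^n$ has a bounded second moment, so the probability of
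$\Tc\cap\Ec$ remains $o(1)$ by the Cauchy--Schwarz inequality. By \eqref{eq:Delta} and
\eqref{eq:Theta}, the mean of $\sum_i\imath(X_i,Y_i)$ changes by $-\sqrt n\,uV+o(\sqrt n)$,
and its variance remains $n(V+o(1))$. The first part of \eqref{eq:tight} then shows that the
probability of $\Tc^c$ tends to $\Qsf(z-u\sqrt V)=\Qsf(1)<\frac14$. After deleting the other
codewords, Proposition \ref{prop:three} gives $z\sqrt V\ge uV+ct-A'$ for every $t>0$, which
is impossible.

\subsubsection{Small Error Probability}
At a cost of $O(\log n)$ nats, we may assume that the code has maximal error probability at
most $2\epsilon$ and constant composition. By the first step, this composition tends to $Q$.
From \eqref{eq:Theta}, the log-likelihood ratio of $W_{u,t}^n$ to $W^n$ has mean
$\ell^2/2+o(1)$ and variance $\ell^2+o(1)$ under the former, where $\ell^2=u^2V+t^2F$.

Applying \eqref{eq:change} with $\lambda=\ell^2/2+3\ell$, we see that the hypothesis of
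Proposition \ref{prop:three} holds for large $n$ whenever
$\ell^2/2+3\ell\le\log\frac1{16\epsilon}$. The largest such $\ell$ satisfies
$\ell/\Qsf^{-1}(\epsilon)\to1$ as $\epsilon\to0$. For a given $\ell$, the maximum of $uV+ct$
is $\ell\sqrt{V+c^2/F}$. Hence $\underline{S}\ge\sqrt{V+c^2/F}$, which completes the proof.
\hfill$\blacksquare$

\subsection{Example: Parallel BSCs}

\begin{cor} \label{cor:bsc}
Let $W$ be the product of two BSCs with distinct crossover probabilities in $(0,\frac12)$,
and let the decoder minimize the total Hamming distance. Then the mismatch capacity equals
$C$, but $B(n,\frac12)=\Theta(\sqrt n)$. In particular, there are no constants $C'$ and $V'$
such that
$\log M^*(n,\epsilon)=nC'-\sqrt{nV'}\,\Qsf^{-1}(\epsilon)+o(\sqrt n)$ holds at
$\epsilon=\frac12$.
\end{cor}
\begin{IEEEproof}
For a product of two binary codes, the decoder performs ML decoding on each component
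\cite{Lapidoth}. Taking each factor with error probability $\epsilon/2$ gives
$B(n,\epsilon)\le O(\sqrt n)$. The matrix $W$ is invertible, so \eqref{eq:assume} holds with
$Q$ uniform. Condition \eqref{eq:ML} would force $s$ to equal the log-likelihood ratios of
both BSCs, so it fails. Now apply \eqref{eq:strict} with $\Qsf^{-1}(\frac12)=0$.
\end{IEEEproof}

\section{Parallel Gaussian Channels} \label{sec:gauss}

For Gaussian noise, the loss can be quantified. We first give a non-asymptotic inequality
which combines a continuum of perturbed channels.

\subsection{An Information Inequality}

Consider any finite codebook in a Euclidean space, with a decoder minimizing
$\sum_iw_i(y_i-x_i)^2$, where $w_i>0$. Let $\Nv$ be standard Gaussian, and let $I(\uv)$
denote $I(J;\Zv)$ for the auxiliary channel $Z_i=(1-u_i)X_i+N_i$.

\begin{prop} \label{prop:flow}
Let $a_i(\tau),b_i(\tau)\ge0$ be piecewise continuous on $[0,T]$, with $a_i+b_i\le\frac14$.
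Suppose that, for each $\tau$, the average error probability is at most $\delta$ on the
channel
\begin{equation}
 Y_i=(1-a_i(\tau))X_i+(1+b_i(\tau))N_i. \label{eq:perturb}
\end{equation}
Let $\uv(\tau)$ be the solution of
\begin{equation}
 (1-u_i)\dot u_i=w_i\big(a_i+b_i-(1+b_i)u_i\big),\qquad u_i(0)=0. \label{eq:ode}
\end{equation}
Then
\begin{equation}
 I(\uv(T))\ge I(\boldsymbol{0})-18\sqrt\delta\sum_i\int_0^Tw_i(a_i+b_i)\,d\tau.
 \label{eq:flow}
\end{equation}
\end{prop}
\begin{IEEEproof}
The solution stays in $[0,\frac14]$. In terms of $h_i=1-u_i$, \eqref{eq:ode} reads
$h_i\dot h_i=w_i\big((1-a_i)-(1+b_i)h_i\big)$.

Fix $\tau$, and let $J'$ be a conditionally independent copy of $J$ given $\Zv$, with
codeword $\Xv'$. Put $v_i=X_i-X_i'$ and $N_i'=Z_i-h_iX_i'$. Then $(J',\Nv')$ has the same
law as $(J,\Nv)$, and $N_i'-N_i=h_iv_i$. Form $\Yv$ from $(\Xv,\Nv)$ and $\Yv'$ from
$(\Xv',\Nv')$ using \eqref{eq:perturb}. Outside an event $\Ec$ of probability at most
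$2\delta$, $\Xv$ is a closest codeword to $\Yv$ and $\Xv'$ is a closest codeword to $\Yv'$.
As in the symmetrization of \cite{Genie}, we add the two pairwise comparisons, obtaining
\begin{equation}
 0\le\sum_iw_i(Y_i-Y_i')v_i=\sum_ih_i\dot h_i\,v_i^2\qquad\text{on }\Ec^c. \label{eq:mono}
\end{equation}

By the I-MMSE identity \cite{GSV,Palomar}, the derivative of $I$ with respect to $h_i^2$ is
half the minimum mean-square error of $X_i$ given $\Zv$, that is, $\frac14\EE[v_i^2]$. Using
\eqref{eq:mono},
\begin{equation}
 \frac{d}{d\tau}I(\uv(\tau))=\frac12\EE\Big[\sum_ih_i\dot h_iv_i^2\Big]
 \ge-\frac12\sum_i|h_i\dot h_i|\,\EE\big[v_i^2\one\{\Ec\}\big].
\end{equation}
Since $v_i=(N_i'-N_i)/h_i$, we have $\EE[v_i^4]\le3(8/3)^4$, and the Cauchy--Schwarz
inequality gives $\EE[v_i^2\one\{\Ec\}]\le18\sqrt\delta$. Finally,
$-h_i\dot h_i\le w_i(a_i+b_i)$ and $\int_0^Th_i\dot h_i\,d\tau\le0$, so that
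$\int_0^T|h_i\dot h_i|\,d\tau\le2\int_0^Tw_i(a_i+b_i)\,d\tau$.
\end{IEEEproof}

In \eqref{eq:ode}, coordinate $i$ follows the perturbation at speed $w_i$. We can degrade
the lightly weighted coordinates first, and then degrade the heavily weighted ones before
the former have recovered. The code must then carry its information over a channel which
suffers both degradations at once.

\subsection{Dispersion}

Consider $n$ uses of the channel $Y_k=X_k+N_k$ ($k=1,\dots,d$) with independent standard
Gaussian noises. Writing $\xv_k\in\RR^n$ for the $k$-th component of a codeword, we impose
$\sum_kc_k\|\xv_k\|^2\le n\Gamma$, and the decoder minimizes
$\sum_kw_k\|\yv_k-\xv_k\|^2$. Here $c_k,w_k,\Gamma>0$ are fixed. After whitening,
nearest-neighbor decoding in noise whose covariance matrix has eigenvalues $c_k$ is the case
$w_k=c_k$.

Let $P_k$ be the water-filling powers, so that $C=\frac12\sum_k\log(1+P_k)$. The matched
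dispersion is $V=\sum_kV_k$, where $V_k=\frac{P_k(P_k+2)}{2(1+P_k)^2}$ \cite{Thesis}. Define
\begin{equation}
 \sigma_-(\tau)\triangleq\Big(\sum_kV_kw_k^2e^{-2w_k\tau}\Big)^{1/2},\qquad
 \sigma_+(\tau)\triangleq\Big(\sum_kV_kw_k^2\one\{w_k\tau\le1\}\Big)^{1/2},\qquad
 S_\pm\triangleq\int_0^\infty\sigma_\pm(\tau)\,d\tau.
\end{equation}

\begin{thm} \label{thm:gauss}
For the channel and decoder above,
\begin{equation}
 \sqrt V\le S_-\le\underline{S}\le\overline{S}\le S_+\le\sqrt2\,S_-.
\end{equation}
The first inequality is strict unless all components with $P_k>0$ have the same weight.
\end{thm}
\begin{IEEEproof}
\emph{The outer inequalities.} The vector with entries $\sqrt{V_k}w_ke^{-w_k\tau}$ has norm
$\sigma_-(\tau)$, and its integral has norm $\sqrt V$. Hence $S_-\ge\sqrt V$, with equality
only if the direction of this vector is constant. Next, we have
$\sigma_-(\tau)^2=\int_0^\infty2e^{-2s}\sigma_+(\tau/s)^2ds$ and
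$\int_0^\infty2e^{-2s}s^2ds=\frac12$. The Cauchy--Schwarz inequality gives
$\sigma_-(\tau)/\sqrt2\ge\int_0^\infty2e^{-2s}s\,\sigma_+(\tau/s)\,ds$, and integrating over
$\tau$ yields $S_-/\sqrt2\ge S_+/2$.

\emph{Achievability.} Send zero on the components with $P_k=0$, and order the others by
decreasing weight. We apply Proposition \ref{prop:tree} with $Q_k=N(0,P_k)^n$. As in the
cost-constrained ensemble of \cite{Source}, we let $\Dc$ be the set on which
$nP_k-1\le\|\xv_k\|^2\le nP_k$ for all $k$, so that $\mu=\Omega(n^{-d/2})$. Given
$\Xv\in\Dc$, the variables $(\imath_k-\frac n2\log(1+P_k))/\sqrt n$ are asymptotically
independent and $N(0,V_k)$. Choose $\lambda=\log n$, $z=\Qsf^{-1}(\frac{\epsilon}{3d})$ and
$\rho_j=z(n\sum_{k\ge j}V_kw_k^2)^{1/2}$. Then \eqref{eq:tree} holds for large $n$, and
\eqref{eq:abel} equals $z\sqrt nS_+$. Thus $B(n,\epsilon)\le z\sqrt nS_++O(\log n)$, and
$\overline S\le S_+$.

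\emph{Converse.} Take an optimal code. At a cost of $O(\log n)$ nats, we may assume that its
maximal error probability is at most $2\epsilon$ and that each $\|\xv_k\|^2$ lies in a unit
interval common to all codewords. Lemma \ref{lem:conc} gives
\begin{equation}
 I(\boldsymbol{0})\ge nC-B(n,\epsilon)-A\sqrt{2n\epsilon}-O(\log n). \label{eq:start}
\end{equation}
The right-hand side is $nC-o(n)$ and the water-filling solution is unique, so
$\|\xv_k\|^2/n\to P_k$ uniformly over the code.

Fix $T>0$ and $\theta\in(0,1)$, and let $\ell=(1-\theta)\sqrt{2\log(1/\epsilon)}$. Leave the
components with $P_k=0$ unperturbed. On all $n$ coordinates of each other component, use
\begin{equation}
 a_k(\tau)=\frac{\xi_k(\tau)}{(1+P_k)\sqrt{nV_k}},\qquad b_k(\tau)=\frac{P_k}{2}a_k(\tau),
 \qquad\xi_k(\tau)\triangleq\ell\,\frac{\sqrt{V_k}\,w_ke^{-w_k(T-\tau)}}{\sigma_-(T-\tau)}.
\end{equation}
These choices satisfy
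\begin{equation}
 n\sum_k(P_ka_k^2+2b_k^2)=\sum_k\xi_k^2=\ell^2,\qquad
 (a_k+b_k)\frac{P_k}{1+P_k}=\xi_k\sqrt{\frac{V_k}{n}}. \label{eq:choice}
\end{equation}
By the first identity, the log-likelihood ratio of \eqref{eq:perturb} to the true channel
has mean $\ell^2/2+o(1)$ and variance $\ell^2+o(1)$, uniformly in $\tau$ and the codeword.
Taking $\lambda=(1-\theta)\log\frac1\epsilon$ in \eqref{eq:change}, we find that Proposition
\ref{prop:flow} applies for large $n$ with
$\delta=2\epsilon^\theta+3/(\theta^2\log\frac1\epsilon)$. The last term in \eqref{eq:flow}
is at most $A_1T\ell\sqrt{n\delta}$, where $A_1$ depends only on the channel and the
weights.

Since $a_k$, $b_k$ and $u_k$ are $O(n^{-1/2})$, linearizing \eqref{eq:ode} gives
$u_k(T)=\int_0^Tw_ke^{-w_k(T-\tau)}(a_k+b_k)\,d\tau+O(1/n)$. The capacity of the auxiliary
channel is differentiable at $\uv=\boldsymbol{0}$, with partial derivatives $-P_k/(1+P_k)$,
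because the optimal powers are unique. Using the second identity in \eqref{eq:choice},
\begin{equation}
 I(\uv(T))\le nC-n\sum_k\frac{P_k}{1+P_k}u_k(T)+o(\sqrt n)
 =nC-\ell\sqrt n\int_0^T\sigma_-(\tau)\,d\tau+o(\sqrt n).
\end{equation}
Combining this with \eqref{eq:flow} and \eqref{eq:start}, we obtain
\begin{equation}
 \liminf_{n\to\infty}\frac{B(n,\epsilon)}{\sqrt n}
 \ge\ell\Big(\int_0^T\sigma_-(\tau)\,d\tau-A_1T\sqrt\delta\Big)-A\sqrt{2\epsilon}.
\end{equation}
We divide by $\Qsf^{-1}(\epsilon)$ and let $\epsilon\to0$, so that $\delta\to0$. Letting
$\theta\to0$ and $T\to\infty$ then gives $\underline S\ge S_-$.
\end{IEEEproof}

On each perturbed channel used in this proof, a product of constant-energy codes achieves
the matched capacity. The loss therefore cannot be detected from the mismatch capacity of
any one of them.

\subsection{Numerical Example}

Let $d=2$, $c_1=c_2$ and $w_1=10w_2$. Evaluating the integrals gives $S_-^2\approx1.54V$ and
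$S_+^2\approx1.81V$, whereas a product of two codes has dispersion $2V$.

In general, suppose that the ratios of consecutive weights tend to infinity with the powers
fixed. The terms of $\sigma_-$ then concentrate on disjoint time scales, and
$S_-\to\sum_k\sqrt{V_k}$. Since $S_+\le\sum_k\sqrt{V_k}$, the bounds meet in this limit.
With equal powers, the dispersion approaches $d$ times its matched value.

\section{Backoffs of Larger Order} \label{sec:order}

We now let the number of weight scales grow with $n$.

\subsection{Arbitrary Weights}

Consider $n$ uses of the channel $Y=X+N$ with standard Gaussian noise and the constraint
$\|\xv\|^2\le nP$, where $P>0$. Its capacity is $C_P=\frac12\log(1+P)$. Let the decoder
minimize $\sum_iw_i(y_i-x_i)^2$, and define
\begin{equation}
 n_k\triangleq\big|\{i:2^{-k-1}<w_i\le2^{-k}\}\big|,\qquad
 \Lambda\triangleq\sum_{k\in\mathbb{Z}}\sqrt{n_k}.
\end{equation}
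Note that $\sqrt n\le\Lambda\le n$.

\begin{thm} \label{thm:order}
There exist $\epsilon_0,c,A>0$, depending only on $P$, such that for
$\epsilon\in(0,\epsilon_0]$, $n\ge n_0(P,\epsilon)$ and all positive weights,
\begin{equation}
 c\Lambda\le B(n,\epsilon)\le A\Lambda\log n.
\end{equation}
\end{thm}
\begin{IEEEproof}
\emph{Achievability.} Order the weights decreasingly, and apply Proposition \ref{prop:tree}
with one component per coordinate, $N(0,P)$ inputs and $\Dc=\{\|\xv\|^2\le nP\}$, so that
$\mu\ge\frac12$. Let $\sigma_j=(\sum_{i\ge j}w_i^2)^{1/2}\ge w_j$. The information densities
are i.i.d. and subexponential. Bernstein's inequality therefore gives a constant $A_1$ such
that, for each $j$,
\begin{equation}
 \PP\Big[\sum_{i\ge j}w_i\big(\imath(X_i,Y_i)-C_P\big)\le-A_1\sigma_j\log n\Big]\le n^{-2}.
\end{equation}
With $\lambda=3\log n$ and $\rho_j=(A_1+3)\sigma_j\log n$, the left-hand side of
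\eqref{eq:tree} is at most $3/n$. The loss \eqref{eq:abel} is $(A_1+3)\log n$ times
\begin{equation}
 \int_0^\infty\Big(\sum_iw_i^2\one\{w_i\tau\le1\}\Big)^{1/2}d\tau
 \le\sum_k2^{k+1}\cdot2^{-k}\sqrt{n_k}=2\Lambda.
\end{equation}

\emph{Converse.} Keep the better half of an optimal code, so that the maximal error
probability is at most $2\epsilon$. Let $T$ exceed $2^k$ for all $k$ with $n_k>0$, and set
$a_i=0$. If $i$ is counted by $n_k$, let $b_i(\tau)=1/(4\sqrt{n_k})$ when
$T-\tau\in(2^{k-1},2^k]$, and let $b_i(\tau)=0$ otherwise.

At any time, at most one group of coordinates is perturbed. The second moment of the
likelihood ratio of \eqref{eq:perturb} to the true channel is then
$(1-(2b+b^2)^2)^{-n_k/2}\le2$, where $b=1/(4\sqrt{n_k})$. By the Cauchy--Schwarz inequality,
Proposition \ref{prop:flow} applies with $\delta=2\sqrt\epsilon$.

For $i$ in group $k$, we have $\frac14<2^{k-1}w_i\le\frac12$, and hence
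$\sum_i\int w_ib_i\,d\tau\le\Lambda/8$. Moreover, \eqref{eq:ode} gives
$\dot u_i\ge w_i(b_i-2u_i)$, and $w_i(T-\tau)\le1$ whenever $b_i(\tau)>0$. It follows that
$u_i(T)\ge e^{-2}/(16\sqrt{n_k})$, and thus $\sum_iu_i(T)\ge e^{-2}\Lambda/16$.

The power constraint implies $I(\uv)\le\sum_i\psi(u_i)$, where
\begin{equation}
 \psi(u)\triangleq\max_{p\ge0}\Big\{\frac12\log\big(1+(1-u)^2p\big)-\frac{p-P}{2(1+P)}\Big\}.
\end{equation}
This function is non-increasing, with $\psi(0)=C_P$ and $\psi'(0)=-P/(1+P)$. Hence
$\psi(u)\le C_P-c_1u$ on $[0,\frac14]$ for some $c_1>0$. Combining \eqref{eq:flow} with
Lemma \ref{lem:conc}, we obtain
\begin{equation}
 B(n,\epsilon)\ge\Big(\frac{c_1}{16e^2}-\frac94\sqrt\delta\Big)\Lambda
 -A\big(\sqrt{2n\epsilon}+\log n\big)-\log2.
\end{equation}
Since $\Lambda\ge\sqrt n$, the claim follows for small $\epsilon$ and large $n$.
\end{IEEEproof}

\subsection{A Memoryless Channel with a Prescribed Exponent}

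The weights can be generated by a fixed single-letter metric. Fix $\alpha\in(\frac12,1)$,
and let $\pi$ be the distribution on the positive integers with
$\pi_k\propto k^{-1/\alpha}$. Its entropy $H$ is finite. The channel input is a pair
$(k,x)$, consisting of a positive integer label and a real number, and the output is
$(k,x+N)$. The cost constraints and the metric are
\begin{equation}
 \sum_ix_i^2\le nP,\qquad\sum_i\log\frac1{\pi_{k_i}}\le nH,\qquad
 q\big((k,x),(k',y)\big)=\one\{k=k'\}\exp\big(-2^{-k}(y-x)^2\big). \label{eq:label}
\end{equation}

\begin{cor} \label{cor:alpha}
This channel has capacity $C=H+C_P$, and its backoff under ML decoding is at most
$O(\sqrt n)$. Under the metric in \eqref{eq:label}, there exist $c,A>0$ such that for each
$\epsilon\in(0,\epsilon_0/2]$ and all large $n$,
\begin{equation}
 cn^\alpha\le B(n,\epsilon)\le An^\alpha\log n.
\end{equation}
\end{cor}
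\begin{IEEEproof}
Codewords with different label sequences $\boldsymbol{k}$ never compete. For a given
$\boldsymbol{k}$, we are in the setting of Theorem \ref{thm:order}, with $n_k$ equal to the
number of occurrences of the label $k$. Every admissible sequence satisfies
$\pi^n(\boldsymbol{k})\ge e^{-nH}$, so there are at most $e^{nH}$ of them and
$C\le H+C_P$. Below, expectations are over $\boldsymbol{k}\sim\pi^n$.

We have $\EE[\Lambda]\le\sum_k\min\{\sqrt{n\pi_k},n\pi_k\}=O(n^\alpha)$. By the central
limit theorem and Markov's inequality, for a suitable constant $A_1$ the event
\begin{equation}
 nH-\sqrt n\le\log\frac{1}{\pi^n(\boldsymbol{k})}\le nH,\qquad\Lambda\le A_1n^\alpha
\end{equation}
has probability bounded away from zero. It therefore contains $\Omega(e^{nH-\sqrt n})$
sequences. Attaching a code from Theorem \ref{thm:order} to each one gives the upper bound.
Attaching an optimal code for ML decoding \cite{PPV} gives the claims about the matched
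case.

Conversely, at least half of the codewords in a code with error probability $\epsilon$ have
label sequences whose subcodes have error probability at most $2\epsilon$. Let
$K\le\Lambda$ be the number of distinct labels in $\boldsymbol{k}$. With $c$ as in Theorem
\ref{thm:order},
\begin{equation}
 \frac M2\le\sum_{\boldsymbol{k}\text{ admissible}}e^{nC_P-cK}\le e^{nC}\,\EE\big[e^{-cK}\big]
 \le\exp\big(nC-(1-e^{-c})\EE[K]\big).
\end{equation}
The last step holds because the indicators of the occupied labels are negatively associated
\cite{DR}. Finally, $\EE[K]\ge(1-e^{-1})|\{k:n\pi_k\ge1\}|=\Omega(n^\alpha)$.
\end{IEEEproof}

\section{Discussion and Conclusion}

We have given second-order converses for mismatched decoding which apply to all codebooks.
Under \eqref{eq:assume}, the matched second-order rate is attained by some codebook only if
it is already attained by the cost-constrained ensemble of \cite{Source}. Structured
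codebooks can recover a loss in capacity, but not the entire loss at second order. Our
examples also show that neither the factor $\Qsf^{-1}(\epsilon)$ nor the order $\sqrt n$ is
a general feature of optimal mismatched codes.

We have not determined the exact second-order coefficient for any fixed metric that incurs a
loss, and in particular the gap between $S_-$ and $S_+$ remains. Theorem \ref{thm:dmc} does
not cover channels with zeros or with several optimal inputs. The results of Section
\ref{sec:order} are limited to small $\epsilon$ and use infinite alphabets. Finally, all
backoffs here are measured from the matched capacity, so they do not identify the
second-order term when the mismatch capacity is smaller.

\appendix

\subsection{Proof of Lemma \ref{lem:conc}} \label{app:conc}

If a random variable $f$ satisfies $\PP[f>\lambda]\le\theta\le\frac12$, then
\begin{equation}
 \EE[f]\le\lambda+\sqrt{2\theta\,\var[f]}. \label{eq:basic}
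\end{equation}
Indeed, $f_+=\max\{f-\lambda,0\}$ satisfies
$\EE[f_+]^2\le\theta\,\EE[f_+^2]\le\theta(\var[f]+\EE[f_+]^2)$.

Let $f_j(\yv)=-\log\PP[J=j|\Yv=\yv]$. Given $J=j$, we have $\var[f_j(\Yv)]=O(n)$. In case
(i), this follows from the Efron--Stein inequality, since changing one symbol changes $f_j$
by at most $2\log\frac1\omega$. In case (ii), it follows from the Gaussian Poincar\'e
inequality, since $\nabla f_j(\yv)=\EE[\Xv|\Yv=\yv]-\xv^{(j)}$ has norm at most
$2\sqrt{\omega n}$. Both inequalities can be found in \cite[Ch.~3]{BLM}.

Let $\theta_j$ be the probability, given $J=j$, that decoding is correct and
$f_j(\Yv)>2\log n$. On this event, the decoded message has posterior probability below
$n^{-2}$, so the average of $\theta_j$ is at most $n^{-2}$. All but a fraction $1/n$ of the
messages thus satisfy $\PP[f_j(\Yv)>2\log n\,|\,J=j]\le\delta+1/n$. For these messages,
\eqref{eq:basic} bounds $\EE[f_j(\Yv)|J=j]$ by $2\log n+O(\sqrt{n\delta+1})$. For the
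others, we use
\begin{equation}
 \EE[f_j(\Yv)|J=j]=\log M-D(P_{\Yv|J=j}\|P_{\Yv})\le\log M,
\end{equation}
which is $O(n)$ by Fano's inequality. Averaging over $j$ gives \eqref{eq:equiv}.

Given $J=j$, the variable in \eqref{eq:gap} has bounded differences in $\Yv$, and it is
positive only if an error occurs. Applying \eqref{eq:basic} with $\lambda=0$ gives
\eqref{eq:gap}.

\subsection{Proof of Proposition \ref{prop:three}} \label{app:three}

Write $\log M=nC-\sqrt n(uV+\gamma_n)$ and $\gamma=\liminf\gamma_n$. We must show that
$\gamma\ge ct-A'$, so we may assume that $\gamma<\infty$ and pass to a subsequence on which
$\gamma_n\to\gamma$.

For large $n$, the entries of the three channels are at least half the smallest entry of
$W$. By Lemma \ref{lem:conc}, there is a constant $A$, depending only on $(W,q)$, such that
the left-hand sides of \eqref{eq:equiv} and \eqref{eq:gap} are at most $A\sqrt n$ on each of
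them. In particular, $I(J;\Yv)\ge nC-O(\sqrt n)$ on $W_{u,0}$. Since $W_{u,0}\to W$ and $Q$
is unique, the average composition $\bar P$ of the code tends to $Q$.

\subsubsection{Localizing the Perturbation}
Let $\eta>0$ be a small constant, to be chosen depending only on $(W,q)$, and let
$p_n=t/(\eta\sqrt n)$. Form a random set $\Ic$, independent of $J$, by including each
coordinate independently with probability $p_n$. For $\nu\in\{-1,0,1\}$, let $\Yv^\nu$ be
the output obtained by using
\begin{equation}
 W^{(\nu)}\triangleq W+\nu\eta\Delta\ \text{ on }\Ic,\qquad
 W+\frac{u\Theta}{(1-p_n)\sqrt n}\ \text{ outside }\Ic.
\end{equation}
Averaged over $\Ic$, this is the memoryless channel $W_{u,\nu t}$. Hence
$I(J;\Yv^\nu|\Ic)\ge\log M-A\sqrt n$.

Define $\mathsf{D}_\nu=\EE[D(P_{\Yv^\nu|\Ic}\|P_Y^n)]$, which equals
$\EE[D(P_{\Yv^\nu|J,\Ic}\|P_Y^n)]-I(J;\Yv^\nu|\Ic)$. Whenever $W_x+\xi$ is a distribution,
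we have
\begin{equation}
 D(W_x+\xi\,\|\,P_Y)\le C+\sum_y\xi(y)\imath(x,y)+\sum_y\frac{\xi(y)^2}{W(y|x)}.
\end{equation}
Summing over the coordinates, and using $\bar P\to Q$ with \eqref{eq:Delta} and
\eqref{eq:Theta}, we find that
\begin{equation}
 \mathsf{D}_\nu\le\sqrt n\,\big(\gamma_n+A+\nu^2t\eta F+o(1)\big). \label{eq:Dnu}
\end{equation}
In particular, $r\triangleq\gamma+A\ge0$.

\subsubsection{A Comparison of Channels}
Used on all of $\Ic$, the term $t\eta F$ in \eqref{eq:Dnu} would be too large for our
coupling. We remove it on most of $\Ic$ by a less-noisy comparison, following the $\chi^2$
approach of \cite{Makur}. For distributions $p$ and $p'$ with positive entries,
\begin{equation}
 D(p\|p')=\int_0^1(1-s)\sum_y\frac{(p(y)-p'(y))^2}{sp(y)+(1-s)p'(y)}\,ds.
\end{equation}
Take $p=PW$ for an arbitrary input distribution $P$, and $p'=P_Y$. The denominators are at
least the smallest entry of $W$. Replacing $W$ by $W^{(\nu)}$ adds $\nu\eta(p-p')G$ to the
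vector $p-p'$, changes the denominators by $O(\eta)$, and leaves $p'$ unchanged. Hence there
is a constant $\kappa>0$, depending only on $(W,q)$, such that for small $\eta$ and all $P$,
\begin{equation}
 (1-\kappa\eta)\,D(PW^{(\nu)}\|P_Y)\le D(PW\|P_Y). \label{eq:lessnoisy}
\end{equation}

Independently place each element of $\Ic$ in $\Ic_2$ with probability $\kappa\eta$, and in
$\Ic_1$ otherwise. We claim that the outputs outside $\Ic_2$ satisfy
\begin{equation}
 \EE\Big[D\big(P_{\Yv^\nu_{\Ic_2^c}|\Ic_1,\Ic_2}\,\big\|\,P_Y^{n-|\Ic_2|}\big)\Big]
 \le\mathsf{D}_0. \label{eq:thin}
\end{equation}
To see this, fix $\Ic$ and start from $\Yv^0$. At one coordinate of $\Ic$ at a time, replace
$W$ by $W^{(\nu)}$ followed by an erasure of probability $\kappa\eta$, and apply the same
erasure to the reference distribution $P_Y$. By the chain rule, only the conditional
divergence of this coordinate given the other outputs changes. If $P$ is the conditional law
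of its input, then this divergence changes from the right-hand side of \eqref{eq:lessnoisy}
to the left-hand side. This proves \eqref{eq:thin}.

\subsubsection{Coupling the Outputs}
Given $(\Ic_1,\Ic_2)$, the outputs $\Yv^{+1}$ and $\Yv^{-1}$ have the same law outside
$\Ic$, and we take them to be equal there. We generate the remaining symbols one at a time,
those in $\Ic_1$ first, using Marton's coupling \cite{Marton}. That is, at each step we
maximally couple the conditional laws of the two next symbols given their respective pasts.
Both outputs then have the correct law.

The probability of a disagreement at a given step is at most the sum of the total variation
distances of these two conditional laws from $P_Y$. By the chain rule, the corresponding
conditional divergences for $\Yv^\nu$ have expected sum at most $\mathsf{D}_0$ over $\Ic_1$
(by \eqref{eq:thin}), and at most $\mathsf{D}_\nu$ over $\Ic_2$. We also have
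$\EE|\Ic_1|\le t\sqrt n/\eta$ and $\EE|\Ic_2|=\kappa t\sqrt n$. By Pinsker's inequality, the
Cauchy--Schwarz inequality and \eqref{eq:Dnu}, the Hamming distance $d_H$ between the two
outputs satisfies
\begin{equation}
 \frac{\EE[d_H]}{\sqrt n}\le\sqrt{\frac{2tr}{\eta}}+\sqrt{2\kappa t(r+t\eta F)}+o(1).
 \label{eq:hamming}
\end{equation}

\subsubsection{Comparing the Metrics}
For $\nu=\pm1$, draw the transmitted codeword $\Xv^\nu$ from its conditional law given
$(\Yv^\nu,\Ic)$. The pair $(\Xv^\nu,\Yv^\nu)$ is then distributed as the input and output of
$W_{u,\nu t}$. Since $\langle\Delta g\rangle=1$ and $\bar P\to Q$,
\begin{equation}
 \EE\big[g^n(\Xv^{+1},\Yv^{+1})\big]-\EE\big[g^n(\Xv^{-1},\Yv^{-1})\big]
 =2t\sqrt n+o(\sqrt n).
\end{equation}
On the other hand, with $L=\max g-\min g>0$, we have
$g^n(\Xv^{+1},\Yv^{+1})\le\max_jg^n(\xv^{(j)},\Yv^{-1})+Ld_H$. Applying \eqref{eq:gap} on
$W_{u,-t}$ and using \eqref{eq:hamming}, we obtain
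\begin{equation}
 2t\le A+L'\sqrt{tr}+Lt\sqrt{2\kappa\eta F},\qquad
 L'\triangleq L\big(\sqrt{2/\eta}+\sqrt{2\kappa}\big).
\end{equation}
We now fix $\eta$ small enough that the channels $W^{(\nu)}$ have positive entries,
$\kappa\eta<1$, \eqref{eq:lessnoisy} holds, and $L\sqrt{2\kappa\eta F}\le1$. Then
$t\le A+L'\sqrt{tr}\le A+t/2+L'^2r/2$. Thus $\gamma=r-A\ge(t-2A)/L'^2-A$, which is the
desired bound with $c=1/L'^2$ and $A'=A(1+2c)$.

\end{document}
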